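# Linear-Time Properties in the Future Fragment of POTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontiggia, Bartocci and Chiari model check probabilistic operator precedence automata against POTLfχ, a future fragment of POTL, through separated automata of exponential size. They leave open whether POTLfχ subsumes LTL or CaRet, and whether their translation into automata can cover the rest of POTL.

We determine the *linear-time* properties that POTLfχ expresses, meaning those that depend on the ordinary propositions of a trace and not on its call and return labels. Over their precedence matrix for programs, they are exactly the properties of LTL with only *next* and *eventually*. Thus $p\,\mathcal U\,q$ has no translation, and neither LTL nor CaRet is subsumed. For one fixed recursive probabilistic program, allowing errors on a null set gives only the ω-regular linear-time properties that are almost surely decided within a bounded prefix. Over the same matrix, adding all POTL operators except the two upward *since* operators yields no new linear-time property, while adding either of these two forces separated automata of doubly exponential size.

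## 1 Introduction

Temporal logics for recursive programs are designed to extend LTL with modalities that follow the call stack. CaRet [2] keeps the LTL operators and adds new ones. POTL [7] replaces them with *summary* operators, which move up and down a tree determined by an Operator Precedence Matrix (OPM). It then recovers LTL by a translation that uses past operators.

Pontiggia, Bartocci and Chiari [12] give a singly exponential algorithm for almost-sure model checking of probabilistic Operator Precedence Automata (pOPA). It handles LTL and the future fragment POTLfχ, because both translate into *separated* automata of exponential size. If POTLfχ subsumed CaRet, or if the translation extended to all of POTL, the algorithm would reach much further. Both questions are raised in [12, Sections 1 and 5.1].

*Motivating Example.* A variable must be written before it is read: $\neg\mathit{rd}\,\mathcal U\,\mathit{wr}$. To check this on a call tree, one descends repeatedly into the *first* callee that accesses the variable. A downward summary until can descend, but it may choose any callee, and a future formula evaluated in a callee cannot see the earlier ones. We show that no nesting of operators gets around this.

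*Our approach.* We keep the sequence of propositions under control and choose the call structure adversarially. Our main lemma embeds a program fragment in a larger one, so that any witness path entering it can be diverted into a later copy. Using the lemma twice for each downward until, we build trees with leaf sequences $(xy)^m$ and $y(xy)^{m-1}$ that a given formula cannot distinguish. The resulting identity characterizes LTL[○,◇], the fragment of LTL without until.

*Related Work.* Alur et al. [1, Section 4] show that the future fragment of their nested-word logic NWTL misses some first-order properties. We show that it already misses $p\,\mathcal U\,q$, and we identify its linear-time properties exactly. LTL[○,◇] was characterized by Cohen, Perrin and Pin [8] on finite words; see Preugschat and Wilke [13] for infinite words.

Copying a witness path into a similar subtree is a familiar idea in lower bounds for branching-time logics [9, 5]. Common fragments of LTL and such logics have also been studied [4], but there LTL is read along branches, whereas here it is read along a depth-first traversal. Our doubly exponential bound adapts a formula from [10, 11] to the pushdown version [12] of the separated automata of Carton and Michel [6].

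**Table 1.** Expressible linear-time properties. The conditions on matrices are in Definition 3.

| Logic | Setting | Properties | Reference |
|---|---|---|---|
| POTL | any OPM | all of LTL | [7] |
| POTLfχ | non-branching OPM | all of LTL | Theorem 12 |
| POTLfχ | branching OPM | not $p\,\mathcal U\,q$ | Theorem 12 |
| POTLfχ | freely branching OPM, e.g. $M_{\bf call}$ | exactly LTL[○,◇] | Theorem 5 |
| future NWTL | well-matched nested words | exactly LTL[○,◇] | Corollary 11 |
| POTL without upward since | $M_{\bf call}$ | exactly LTL[○,◇] | Theorem 14 |

*Contribution.* We give (a) the characterizations in Table 1; (b) a tight bound on the until depth needed for $p\,\mathcal U\,q$ on traces of bounded Strahler number; (c) an almost-sure version of the lower bound for a fixed pOPA; (d) a proof that, over $M_{\bf call}$, no extension of POTLfχ by POTL operators both expresses $p\,\mathcal U\,q$ and has separated automata of singly exponential size.

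*Organization.* Section 2 fixes notation, and Section 3 introduces blocks. Section 4 treats POTLfχ, Section 5 treats its extensions, and Section 6 concludes. The appendix contains the remaining proofs.

## 2 Background

### 2.1 Operator Precedence Words

Let $\Lambda$ be a finite set of structural labels. An OPM $M$ assigns one of $\lessdot,\doteq,\gtrdot$ to every ordered pair of labels. Let $V$ be the set of valuations of a finite set of ordinary propositions. A *word* $w$ carries a letter of $\Lambda\times V$ at each position $1,2,\dots$. Its *skeleton* and $\mathrm{val}(w)$ are its projections on $\Lambda$ and $V$. Position 0 carries $\#$, which yields precedence to every label.

The parser keeps a stack of positions, initially containing 0. With look-ahead $j$, it pops the top $i$ as long as $i\gtrdot j$. It then pushes $j$ if the top is in relation $\lessdot$ with $j$, and replaces the top by $j$ if the relation is $\doteq$.

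We say that $i$ *meets* $j$ if $i$ is on top at some time when $j$ is the look-ahead. Thus $i$ meets $i+1$, and the chain relation $\chi(i,j)$ holds iff $i$ meets $j>i+1$. When $i$ meets $j$, we write $i\to_d j$ if their relation is $\lessdot$ or $\doteq$, and $i\to_u j$ if it is $\doteq$ or $\gtrdot$. The stack discipline gives three standard facts.

- **(F1)** Whether $i$ meets $j$ depends only on the labels at positions $i,\dots,j$.
- **(F2)** There are no $h<i<k<j$ such that $h$ meets $k$ and $i$ meets $j$.
- **(F3)** The relation $\to_d$ is the child relation of a tree. The descendants of $i$, including $i$, form an interval. Each $i$ has at most one $\to_u$-successor $\mathrm{up}(i)$, the position that removes it from the stack. All positions in $[i,\mathrm{up}(i))$ descend from $i$, where $\mathrm{up}(i)=\infty$ if $i$ is never removed.

We use three matrices. The first two come from [12], where $M_{\bf call}$ has two more labels that we do not need. The third encodes nested words. Each entry lists the relations with **call**, **ret** and **stm**, in this order.

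| | $M_{\bf call}$ | $M_A$ | $M_{\rm nw}$ |
|---|---|---|---|
| **call** | $\lessdot\ \doteq\ \lessdot$ | $\lessdot\ \doteq\ \doteq$ | $\lessdot\ \doteq\ \lessdot$ |
| **ret** | $\gtrdot\ \gtrdot\ \gtrdot$ | $\gtrdot\ \gtrdot\ \gtrdot$ | $\doteq\ \gtrdot\ \doteq$ |
| **stm** | $\gtrdot\ \gtrdot\ \gtrdot$ | $\lessdot\ \doteq\ \doteq$ | $\doteq\ \gtrdot\ \doteq$ |

A word is *well-matched* if it uses only these three labels and all its calls and returns are matched.

### 2.2 The Logic POTLfχ

Formulas are built from labels, propositions, Boolean connectives and the following operators, for $t\in\{d,u\}$.

- $\bigcirc^t\varphi$ holds at $i$ iff $i\to_t i+1$ and $\varphi$ holds at $i+1$.
- $\chi_F^t\varphi$ holds at $i$ iff $\varphi$ holds at some $j>i+1$ with $i\to_t j$.
- $\varphi\,\mathcal U^t\psi$ holds at $i$ iff there is a *witness*: a path $i=i_0\to_t\cdots\to_t i_k$, $k\ge0$, with $\psi$ at $i_k$ and $\varphi$ at its other positions.

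By (F2) and (F3), these paths are the summary paths of [12]. By (F1), truth at $i$ depends only on the suffix starting at $i$. The *depth* of a formula is its nesting depth of temporal operators.

We abbreviate $\langle t\rangle\varphi=\bigcirc^t\varphi\lor\chi_F^t\varphi$. Two LTL operators are definable [7]:
$$\bigcirc\varphi\equiv\bigcirc^d\varphi\lor\bigcirc^u\varphi,\qquad \Diamond\varphi\equiv\top\,\mathcal U^u(\top\,\mathcal U^d\varphi).\tag{1}$$

A *linear-time property* is a set $L\subseteq V^\omega$. A formula *defines* $L$ if, for every word $w$, it holds at position 1 exactly when $\mathrm{val}(w)\in L$.

### 2.3 Syntactic Semigroups

Let $L$ be ω-regular. For $u,v\in V^+$, put $u\sim v$ if, for all $r,r'\in V^*$ and $t\in V^+$,
$$rur't^\omega\in L\iff rvr't^\omega\in L\qquad\text{and}\qquad r(ur')^\omega\in L\iff r(vr')^\omega\in L.$$
Arnold [3] proved that $\sim$ is a congruence of finite index, and that $u_1u_2\cdots\in L\iff v_1v_2\cdots\in L$ whenever $u_i\sim v_i$ for all $i$. Let $h:V^+\to S$ be the quotient morphism.

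**Proposition 1.** *Suppose that for every idempotent $e\in S$ and all $x,y,s\in eSe$, $s=xys$ implies $s=ys$. Then $L$ is definable in* LTL[○,◇].

This is a form of the known characterization [8, 13]. We prove this form in Appendix A.1.

## 3 Blocks and Branching Matrices

For $a,b\in\Lambda$, an *$(a,b)$-block* is a finite word $B$ of length at least 2 with two properties. Its first label is $a$, and when $B$ is followed by a letter labeled $b$, that letter removes the first position of $B$ from the stack.

An occurrence of $B$ is *proper* if it is followed by label $b$. Its *interior* consists of all its positions but the first. Given a set of disjoint proper occurrences, possibly infinite, we call *outer* the positions that lie in none of their interiors.

**Lemma 2.** *(i) Replacing these occurrences by other $(a,b)$-blocks preserves $\to_d$, $\to_u$ and adjacency among outer positions.*

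*(ii) No $\to_d$-step leaves an interior, and no $\to_u$-step enters one. The only outer position that meets a position in the interior of a block is the first position of that block.*

*Proof.* Let $[i,j)$ be an occurrence. The stack just after reading $i$ equals the stack when $i$ meets $j$, whichever block is used, and $j>i+1$. This gives (i). By (F2), interior positions meet, and are met by, only positions in $[i,j]$. Those that meet $j$ are popped, and $i$ is not removed before $j$. This gives (ii). ∎

**Definition 3.** $M$ is *branching* if, for some $a,b$, there is an $(a,b)$-block $\alpha B\beta B'\gamma$ in which $B,B'$ are $(a,b)$-blocks, $\alpha,\beta,\gamma$ are nonempty, and $\beta,\gamma$ begin with label $b$. It is *freely branching* if $a,b$ can moreover be chosen so that there are $(a,b)$-blocks of every sufficiently large length.

We fix such $a,b,\alpha,\beta,\gamma$ and simply say *block*. By Lemma 2,
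$$\langle G,H\rangle=\alpha G\beta H\gamma$$
is a block whenever $G$ and $H$ are. A *context* $K$ is an expression built with $\langle\cdot,\cdot\rangle$ from blocks and one hole $\bullet$.

**Example 4 (Running example).** All three matrices above are freely branching. Take $(a,b)=({\bf call},{\bf ret})$ and
$$\alpha={\bf call\ call},\qquad\beta={\bf ret\ stm},\qquad\gamma={\bf ret\ ret}.$$
The words ${\bf call\ call\ stm}^n\,{\bf ret}$, $n\ge0$, are blocks. Every block built from these pieces becomes well-matched when **ret** is appended.

For blocks $P,Q$ and a formula $\theta$, write $Q\sqsubseteq_\theta P$ if the following holds. Whenever a set of disjoint proper occurrences of $Q$ in a word is replaced by $P$, every outer position that satisfied $\theta$ still does. Write $P\equiv_\theta Q$ if both directions hold.

A proper occurrence of $K[Q]$ contains a proper occurrence of $Q$ in its interior, unless $K=\bullet$. Hence
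$$Q\sqsubseteq_\theta P\quad\text{implies}\quad K[Q]\sqsubseteq_\theta K[P].\tag{2}$$

## 4 Linear-Time Properties in POTLfχ

**Theorem 5.** *Let $M$ be freely branching. A property $L\subseteq V^\omega$ is definable in* POTLfχ *iff it is definable in* LTL[○,◇]. *For $M_{\bf call}$, $M_A$ and $M_{\rm nw}$, this remains true if formulas need only be correct on well-matched words.*

Section 4.1 builds the indistinguishable blocks, and Section 4.2 derives the theorem. Sections 4.3 and 4.4 treat arbitrary matrices and almost-sure equivalence.

### 4.1 Construction

In this subsection, $M$ need only be branching. A *comb* is a block
$$D_1=\langle G_1,\langle G_2,\dots\langle G_N,H\rangle\dots\rangle\rangle,$$
that is, $D_f=\langle G_f,D_{f+1}\rangle$ and $D_{N+1}=H$. Its *frame* $f$ consists of the positions of $D_f$ outside $D_{f+1}$: a copy of $\alpha G_f\beta$ and a copy of $\gamma$. Let $r_f$ be the first position of $D_f$. Let $g_f$ be the first position of the $\gamma$ of frame $f$, and $g_0$ the position after $D_1$.

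**Lemma 6.** *Suppose all $G_f$ are equal and the comb occurs properly in a word. A formula of depth at most $t$ has the same value at corresponding positions of all frames $f$ with $t<f\le N-t$.*

*Proof.* By Lemma 2, a step from frame $f$ stays in that frame or leads to $r_{f+1}$ or $g_{f-1}$. The pattern of steps is the same for all $f$. We use induction on $t$. Atoms, Boolean connectives and one-step operators are immediate.

Let $\theta$ be an until whose operands are uniform on the frames in $I=(t,N-t]$. Let $x_f$ and $y_f$ be the values of $\theta$ at $r_f$ and $g_f$. For $f\in I$, the value of $\theta$ at a given position of frame $f$ is a monotone function of $x_{f+1}$ and $y_{f-1}$, and this function does not depend on $f$.

Steps go forward, so $y_f=F(y_{f-1})$ for one monotone $F$ and all $f\in I$. A monotone function of one Boolean variable is constant or the identity, so $y_f$ is constant on $I$. Consequently $x_f=F'(x_{f+1})$ for one monotone $F'$ and all $f\in(t+1,N-t]$, and $x_f$ is constant on this range. Neither argument therefore depends on $f\in(t+1,N-t-1]$. ∎

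**Lemma 7 (Absorption).** *Let $\theta=\varphi\,\mathcal U^d\psi$ have depth at most $n$, let $P\equiv_\varphi Q$ and $P\equiv_\psi Q$, and let $O$ be any block. Let $K$ be the comb with*
$$(G_1,\dots,G_{2n+1})=(\underbrace{O,\dots,O}_{n},\ \bullet,\ \underbrace{Q,\dots,Q}_{n}),\qquad H=O.$$
*Then $K[Q]\sqsubseteq_\theta K[P]$.*

*Proof.* Consider occurrences of $K[Q]$ to be replaced, and a witness $\pi$ for $\theta$ from an outer position. Call *holes* the copies of $Q$ that change. By hypothesis, a witness that avoids the interiors of some holes remains a witness when they are refilled with $P$.

We are therefore done unless $\pi$ enters the interior of a hole. By Lemma 2 it then ends there, and avoids the interiors of the other holes. Refill those. It suffices to find a witness, from the same position, that avoids the interior of the remaining hole.

This hole lies in frame $n+1$ of its comb, and $\pi$ passes through $r_n$ and $r_{n+1}$. The new path has three parts:

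1. it follows $\pi$ to $r_{n+1}$;
2. it descends to $r_{n+2}$;
3. it follows the copy, in frame $n+2$, of the part of $\pi$ from $r_{n+1}$ onward.

It ends outside the hole, so it avoids the interior of the hole.

From the $\beta$ of frame $n$ onward, the word reads as if every frame contained $Q$. By Lemma 6, $\varphi$ and $\psi$ agree at corresponding positions of frames $n+1$ and $n+2$. They also agree on the copies of $\beta$ in frames $n$ and $n+1$. Hence the third part is a witness.

Now let $i<r_{n+2}$ lie on the second part. There are two cases.

- Position $i$ is in $\alpha$ or is the first position of the hole. Then the endpoint of $\pi$ lies strictly between $i$ and its descendant $r_{n+2}$. By (F3), $i$ is a proper ancestor of that endpoint, so it lies on $\pi$ and satisfies $\varphi$.
- Position $i$ is in $\beta$. By Lemma 2(i), the corresponding position of frame $n$ lies on the path from $r_n$ to $r_{n+1}$, which is part of $\pi$. That position satisfies $\varphi$, and so does $i$. ∎

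Fix blocks $O,X,Y$. A *tree* is an expression built from these three symbols with $\langle\cdot,\cdot\rangle$, and we identify it with the block it denotes. Its *yield* lists its leaves from left to right, writing $x$ for $X$, $y$ for $Y$ and nothing for $O$. Trees $A,B$ are *twins* if their yields are $(xy)^m$ and $y(xy)^{m-1}$ for some $m\ge1$.

**Lemma 8.** *For every* POTLfχ *formula $\theta_0$ there are twins $A\equiv_{\theta_0}B$.*

*Proof.* Start with $A=\langle X,Y\rangle$ and $B=\langle O,Y\rangle$, and process the subformulas $\theta$ of $\theta_0$ bottom-up. At each step we apply to both trees a context with yield $\bullet(xy)^k$. They remain twins, and by (2) all relations already obtained persist.

- *Atoms and Boolean connectives.* Nothing is needed, since both trees begin with $\alpha$.
- *$\theta=\varphi\,\mathcal U^u\psi$.* Nothing is needed, since upward paths from outer positions visit only outer positions.
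- *$\theta=\bigcirc^t\varphi$ or $\chi_F^t\varphi$.* Apply $\langle O,\bullet\rangle$. By Lemma 2(ii), positions that are outer for the new trees meet only positions that are outer for the old ones.
- *$\theta=\varphi\,\mathcal U^d\psi$.* First apply the context of Lemma 7 with $Q=A$ and $P=B$. Its yield is $\bullet(xy)^{mn}$. Call the resulting twins $A,B$ again, with a new value of $m$. They satisfy $A\sqsubseteq_\theta B$.

  Next let $K$ be the context of Lemma 7 for $Q=\langle B,X\rangle$ and $P=\langle A,X\rangle$. The yield of $Q$ is $(yx)^m$. The context $K'=\langle K[\langle\bullet,X\rangle],Y\rangle$ thus has yield $\bullet\,x(yx)^{mn}y=\bullet(xy)^{mn+1}$. Lemma 7 and (2) give $K'[B]\sqsubseteq_\theta K'[A]$, and (2) preserves the other direction. ∎

**Example 9 (Running example, cont. 4).** Give every position the valuation $\{p\}$, except that the second position of $X$ gets $\{q\}$ and that of $Y$ gets $\emptyset$. For twins $A,B$, every word beginning with $A$ satisfies $p\,\mathcal U\,q$, and no word beginning with $B$ does. By Lemma 8, each POTLfχ formula therefore disagrees with $p\,\mathcal U\,q$ on one of
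$$A\,{\bf ret\ stm}^\omega\qquad\text{and}\qquad B\,{\bf ret\ stm}^\omega.$$
Since $p\,\mathcal U\,q$ belongs to both LTL and CaRet, POTLfχ subsumes neither.

Under $M_A$, the chain relation of these words is one-to-one. So the translation of the LTL until in [12, Appendix A.3] is not valid for arbitrary operands, and no other translation is. This concerns one step of the hardness proof given there. We make no claim against the hardness statement.

### 4.2 Proof of the Characterization

**Lemma 10.** *Let $M$ be freely branching and $z,u_x,u_y\in V^+$. We can choose $\alpha,\beta,\gamma,O$ with valuation sequences in $z^+$, and $X,Y$ with valuation sequences in $z^+u_xz^+$ and $z^+u_yz^+$, respectively.*

*Proof.* Valuations do not affect parsing, so only lengths matter. The leaves exist because blocks of all large lengths do. For any blocks $B_1,B_2,B_3$,
$$\langle\langle B_1,G\rangle,\langle B_2,\langle H,B_3\rangle\rangle\rangle=(\alpha\alpha B_1\beta)\,G\,(\gamma\beta\alpha B_2\beta\alpha)\,H\,(\beta B_3\gamma\gamma\gamma).$$
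The three parenthesized words can replace $\alpha,\beta,\gamma$. Choose the $B_i$ so that the lengths of these words are multiples of $|z|$. ∎

*Proof of Theorem 5.* One direction is (1). Conversely, let $\theta$ define $L$, and fix a label $c$. On the skeleton $c^\omega$, each of $\to_d,\to_u$ is empty or is the successor relation on positive positions. So $\theta$ reduces to an LTL formula there, and $L$ is ω-regular.

Let $e=h(z)$ be idempotent, and let $x=h(u_x)$, $y=h(u_y)$ and $s$ be elements of $eSe$ with $s=xys$. Choose the pieces by Lemma 10, and twins $A\equiv_\theta B$ by Lemma 8. Since $e$ is the identity of $eSe$,
$$h(\mathrm{val}(A)z)=(xy)^m,\qquad h(\mathrm{val}(B)z)=y(xy)^{m-1}.$$

Insert $\mathrm{val}(A)z$ into either kind of context defining $\sim$. Give each inserted copy of $\mathrm{val}(A)$ the skeleton of $A$, give the next position label $b$, and give all other positions label $c$. The copies of $A$ are proper, and position 1 is outer. Replacing them all by $B$ preserves $\theta$, and hence membership in $L$.

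Therefore $(xy)^m=y(xy)^{m-1}$. Multiplying on the right by $s$ gives $s=ys$, and Proposition 1 applies.

For the three named matrices, use Example 4 and $c={\bf stm}$. All words on which we needed $\theta$ to be correct are then well-matched. ∎

With [13], it follows that one can decide whether an LTL formula over ordinary propositions is expressible in POTLfχ, for any freely branching matrix.

**Corollary 11.** *On well-matched nested words, future* NWTL *(next, matching next and summary until) defines exactly the linear-time properties of* LTL[○,◇].

*Proof.* Under $M_{\rm nw}$, the $\to_d$-paths and $\to_u$-paths of a well-matched word are the summary-down and summary-up paths of [1]. The summary until is therefore $\varphi\,\mathcal U^u(\varphi\,\mathcal U^d\psi)$ [1, Section 3.1]. The matching next is ${\bf call}\land\langle u\rangle\varphi$. Now apply Theorem 5. Conversely, ◇ is a summary until with left operand ⊤. ∎

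### 4.3 Arbitrary Matrices

Define the *Strahler number* in the $\to_d$-tree as usual: $\mathrm{str}(i)\ge0$ always, and $\mathrm{str}(i)\ge k+1$ iff some descendant of $i$ has two children with $\mathrm{str}\ge k$. The Strahler number of a word is the supremum over its positive positions.

**Theorem 12.** *Let $M$ be any OPM.*

1. *On words of Strahler number at most $s$, every LTL formula has a* POTLfχ *equivalent. For $p\,\mathcal U\,q$, nesting $\mathcal U^d$ to depth $s+2$ suffices.*
2. *If $M$ is branching, every equivalent of $p\,\mathcal U\,q$ on these words nests $\mathcal U^d$ to depth $\Omega(s)$.*
3. *If $M$ is not branching, all words have Strahler number at most $3|\Lambda|^2+1$.*

*Hence* POTLfχ *subsumes LTL over $M$ iff $M$ is not branching.*

The upper bound uses the fact that a descent with constant Strahler number has at most one way to continue. The lower bound counts the combs in Lemma 8. The proof is in Appendix A.2.

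### 4.4 Almost-Sure Equivalence

For probabilistic model checking, a translation that errs on a null set would suffice. We show that this does not help, even for one fixed program $\mathcal R$ over $M_{\bf call}$.

The traces of $\mathcal R$ begin with $({\bf stm},\emptyset)$. All later valuations are uniform and independent. At top level, the next label is **stm** or **call**, each with probability $1/2$. Inside a call, it is **ret**, **stm** or **call**, with probabilities $1/2$, $1/4$ and $1/4$.

As a pOPA, $\mathcal R$ has one state for each letter and each value of a top-level flag. It also has an auxiliary state labeled **stm**, which it enters after emitting **stm** or **ret**. From that state it pops, reads the flag of the popped state, and samples the next letter. The pop condition of [12] holds because the same labels take precedence over each of **call**, **ret** and **stm**.

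**Theorem 13.** *Let $L\subseteq V^\omega$ be ω-regular. Some* POTLfχ *formula agrees with $L$ on almost all traces of $\mathcal R$ iff, for some $n$, membership in $L$ is almost surely determined by the first $n$ valuations. In particular, no formula agrees almost surely with $\bigcirc(p\,\mathcal U\,q)$.*

*Proof.* Bounded prefixes can be described with ○. For the converse, let $\lambda(u)$ be the uniform measure of $\{v:uv\in L\}$. It depends only on $h(u)$, so it takes finitely many values. By Lévy's zero-one law, if $0<\lambda(u)<1$, then $\lambda(uv_1)=1$ and $\lambda(uv_0)=0$ for some finite words $v_1,v_0$.

Suppose no $n$ works. Then some $u$ that begins with $\emptyset$ and is longer than $|S|$ has $0<\lambda(u)<1$. Factor it as $u=rzt$, with $r,z$ nonempty and $h(rz)=h(r)$. Apply Lemma 10 with $u_x=tv_1$ and $u_y=tv_0$.

Given a formula $\theta$, take twins $A\equiv_\theta B$. Give $r$ the skeleton ${\bf stm}^{|r|}$, and put
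$$W_1=r\,A\,({\bf ret},\emptyset),\qquad W_0=r\,B\,({\bf ret},\emptyset).$$
Then $\mathrm{val}(W_i)$ has a prefix in $rz^+tv_i$, so $\lambda(\mathrm{val}(W_i))=i$.

Both $W_i$ are prefixes of traces with positive probability. Both end at top level, so their continuations have the same distribution. For almost every continuation $w$, $L$ distinguishes $W_1w$ from $W_0w$ and $\theta$ does not. Thus $\theta$ errs with positive probability. ∎

## 5 Adding POTL Operators

We now work over $M_{\bf call}$. Full POTL [7] adds the following operators.

- The past operators $\ominus^t,\chi_P^t,\mathcal S_\chi^t$ are like $\bigcirc^t,\chi_F^t,\mathcal U^t$, but follow $\to_t$ backward.
- The upward hierarchical operators $\bigcirc_H^u,\ominus_H^u,\mathcal U_H^u,\mathcal S_H^u$ are next, back, until and since along the list $\{k:\chi(j,k),\ j\lessdot k\}$ that contains the current position.
- Their downward versions use the lists $\{k:\chi(k,j),\ k\gtrdot j\}$.

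A hierarchical operator is false at positions that belong to no list of its kind.

We use one consequence of the definition of separation in [12, Section 5.1]. In a separated operator precedence Büchi automaton, each ω-word has a final run, starting with empty stack, from at most one state.

**Theorem 14.** *Consider the matrix $M_{\bf call}$.*

1. *If a* POTL *formula without $\mathcal S_\chi^u$ and $\mathcal S_H^u$ defines $L\subseteq V^\omega$ on well-matched words, then $L$ is definable in* LTL[○,◇].
2. *For each $\mathcal S\in\{\mathcal S_\chi^u,\mathcal S_H^u\}$,* POTLfχ *extended with $\mathcal S$ has formulas of size $O(n)$, over $n+2$ ordinary propositions, whose separated automata need at least $2^{2^n}-1$ states.*

*Hence no extension of* POTLfχ *by* POTL *operators both expresses $p\,\mathcal U\,q$ and admits separated automata of singly exponential size.*

*Proof of (1).* All words in this proof are well-matched, including those in the definition of $\sqsubseteq$. Blocks consist of a **call** followed by a nonempty well-matched body.

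*Eliminating operators.* Left contexts of chains are calls or position 0. So the downward lists are empty, and their operators are false. Put
$$\ominus\varphi=\ominus^d\varphi\lor\ominus^u\varphi,\qquad \mathrm{Par}\,\varphi=\ominus^d\varphi\lor\chi_P^d\varphi,\qquad E=\neg{\bf ret}\land\chi_P^d\top.$$
The formula $E$ holds exactly in the upward lists. The list of $j$ consists of its children other than the first child and the matching return. Hence
$$\begin{aligned}
\chi_P^u\varphi&\equiv{\bf ret}\land\chi_P^d\varphi,\\
\bigcirc_H^u\varphi&\equiv E\land\big(({\bf stm}\land\bigcirc(E\land\varphi))\lor({\bf call}\land\langle u\rangle{\bigcirc}(E\land\varphi))\big),\\
\ominus_H^u\varphi&\equiv E\land\ominus\big(({\bf stm}\land E\land\varphi)\lor({\bf ret}\land\mathrm{Par}(E\land\varphi))\big),\\
\varphi\,\mathcal U_H^u\psi&\equiv E\land\Big(\big(({\bf ret}\lor\varphi)\land({\bf call}\lor\neg{\bigcirc}{\bf ret})\big)\ \mathcal U^u\ (\neg{\bf ret}\land\psi)\Big).
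\end{aligned}$$
We may thus assume that the formula uses only POTLfχ and $\ominus^t,\chi_P^d,\mathcal S_\chi^d$. On the skeleton ${\bf stm}^\omega$ it is first-order definable from the linear order, so $L$ is ω-regular.

*Wide nodes.* We repeat the proof of Theorem 5 with different pieces. Let $N\ge2$ be a multiple of $|z|$ that exceeds the depth of the formula. Put
$$\alpha={\bf call\ stm}^{N-1},\qquad\beta=\gamma={\bf ret\ stm}^{N-1},$$
each with valuation sequence $z^{N/|z|}$. Trees and contexts may now have nodes $\alpha G_1\beta G_2\beta\cdots G_k\beta$ of any arity. This affects neither (2) nor the computation of $h$ from the yield.

In Lemma 8, the operators $\chi_P^d$ and $\mathcal S_\chi^d$ need no action, because parents of outer positions are outer. For $\ominus^t$, apply $\langle O,\bullet\rangle$: the predecessor of a new outer position is outer for the old trees. It remains to prove Lemma 7 for the context
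$$K=\alpha\bullet\beta(Q\beta)^N,$$
whose yield has the same form as before.

*Absorption.* Write $K[Q]={\bf call}\,({\bf stm}^{N-1}Q\,{\bf ret})^{N+1}\,{\bf stm}^{N-1}$. Let $r$ be its first position. Call the $N+1$ repeated factors *segments*, and let $\Delta$ be their length.

We claim that, for $t<N$, a formula of depth at most $t$ has the same value at $i$ and $i+\Delta$ whenever $i>r+t$ lies in one of the first $N-t$ segments. This is clear for $t=0$. For the step from $t$ to $t+1$, let $i>r+t+1$ lie in segment $f\le N-t-1$.

- For $\ominus^d$ and $\ominus^u$, use the hypothesis at $i-1$.
- A forward step stays in segment $f$ or reaches the start of segment $f+1$. A downward path stays in segment $f$. This handles the one-step future operators and $\mathcal U^d$.
- The proper ancestors of $i$ are some positions of its factor $Q\,{\bf ret}$, all at least $r+N$, together with $r$ and the ancestors of $r$. Those of $i+\Delta$ are the translates of the former, together with the same latter positions. Neither $i$ nor $i+\Delta$ is adjacent to $r$. This handles $\chi_P^d$ and $\mathcal S_\chi^d$.
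- An upward path leaves a segment through the start of the next one. Let $x_k$ be the value of an upward until at the start of segment $k$. By the hypothesis, $x_k=F(x_{k+1})$ for one monotone $F$ and all $2\le k\le N+1-t$, so these $x_k$ are equal. The values at $i$ and $i+\Delta$ are the same function of $x_{f+1}$ and $x_{f+2}$, respectively, and so they agree.

By the claim, the operands of a downward until agree on the first two copies of $Q$. As in Lemma 7, it suffices to divert a witness that ends inside the first copy. Such a witness passes through $r$, and both copies begin with a child of $r$. Translating the part after $r$ by $\Delta$ gives the required witness. ∎

*Proof of (2).* Let
$$\varphi_n=\Diamond\Big(\mathit{test}\land\bigwedge_{i=1}^n\big(p_i\leftrightarrow\top\,\mathcal S\,(\mathit{start}\land p_i)\big)\Big).$$
We use only the skeleton ${\bf stm}^\omega$. From any position $j\ge2$, either choice of $\mathcal S$ reaches position 2.

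For $v\subseteq\{p_1,\dots,p_n\}$, let $u_v$ have the two valuations $\emptyset$ and $v\cup\{\mathit{start}\}$. For a nonempty family $T$ of such sets, let $w_T$ list $v'\cup\{\mathit{test}\}$ for all $v'\in T$ and continue with $\emptyset^\omega$. Then $u_vw_T\models\varphi_n$ iff $v\in T$.

Take a separated automaton for $\varphi_n$, and an accepting run on $u_vw_T$. After two pushes and two pops, its stack is empty and $w_T$ remains to be read. By separation, its current state $q_T$ depends only on $T$.

These four moves depend on $w_T$ only through the structural label of its first letter. So if $q_T=q_{T'}$, the automaton accepts $u_vw_{T'}$ for every $v\in T$, which gives $T\subseteq T'$. By symmetry $T=T'$. The $2^{2^n}-1$ states $q_T$ are therefore distinct. ∎

## 6 Conclusion

Over the matrix used for programs, the summary untils of POTLfχ contribute only *eventually* to its linear-time power. The LTL until must therefore be supported as a primitive, as it is in [12]. Recovering it from other POTL operators requires an upward since, and either one makes separated automata doubly exponential. The latter bound limits the method of separated automata. It is not a complexity lower bound for POTL model checking.

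We leave two cases of the characterization open. One concerns matrices that are branching but not freely branching. The other concerns LTL formulas that mention structural labels.

## A Appendix: Omitted Proofs

### A.1 Proof of Proposition 1

Let $\ell=|S|+1$, and let $S$ act on the left on a finite set. We write $uq$ for $h(u)q$. A *component* is a class of mutually reachable elements. For a component $C$, call $u$ a *$C$-word* if $q,uq\in C$ for some $q$. In that case, all intermediate elements are in $C$ too.

**(L1)** *For a $C$-word $u$ of length $\ell$, the element $[u]=uq$ is the same for all $q$ with $q,uq\in C$.*

Two nonempty prefixes of $u$ have the same image. So $u=u_1u_2$ with $h(u_1)e=h(u_1)$ for some idempotent $e$. Given two such elements $q,q'$, both $k=eu_2q$ and $k'=eu_2q'$ lie in $C$. Since $e$ fixes them, $k=xk'$ and $k'=yk$ for some $x,y\in eSe$.

Let $s$ be the idempotent power of $xy$. Then $sk=k$, and $s=x'ys$ for some $x'\in eSe$. The hypothesis gives $s=ys$, so $k'=ysk=sk=k$. Thus $uq=u_1k=u_1k'=uq'$.

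**(L2)** *Let $q,uq\in C$, $|u|\ge\ell$ and $c\in V$. If the prefix of $cu$ of length $\ell+1$ is a $C$-word, then $cuq\in C$.*

Write that prefix as $cu'$. By (L1), $uq=[u']$ and $c[u']\in C$.

Now put $w\approx w'$ if $rw\in L\iff rw'\in L$ for all $r\in V^*$. By Ramsey's theorem and Arnold's result, $Z=V^\omega/{\approx}$ is finite, and $S$ acts on it. The classes $q_i$ of the suffixes of $w$ satisfy $q_i=w_iq_{i+1}$. They eventually remain in one component $C(w)$.

**(L3)** *$C(w)$ depends only on the set $R$ of factors of length $\ell+1$ that occur infinitely often in $w$.*

Let $t$ be the prefix of length $\ell$ of a member of $R$. By Ramsey's theorem, some suffix of $w$ has all its factors of length $\ell+1$ in $R$ and splits as $u_1u_2\cdots$, where the $u_i$ have the same idempotent image, begin with $t$, and contain every member of $R$. Put $u=u_1$. The class of $u^\omega$ is in $C(w)$, and the factors of $u^\omega$ of length $\ell+1$ are exactly those in $R$. Obtain $v$ in the same way from another word with the same $R$.

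Let $S$ act on itself, and let $C$ be the component of $q=h(u)$. Since $uq=q$, all factors of $u^\omega$ are $C$-words. The factors of $vu$ of length $\ell+1$ are in $R$, so repeated use of (L2) gives $vuq\in C$. By (L1), $vuq=[t]=uq$, that is, $h(vu)=h(u)$. Symmetrically, $h(uv)=h(v)$. Hence
$$u^\omega\approx(vu)^\omega=v(uv)^\omega\approx v^\omega,$$
which proves (L3).

By (L3), the condition $C(w)=C$ is defined by a Boolean combination $\tau_C$ of formulas "this factor occurs infinitely often". These belong to LTL[○,◇].

We now define every class in $Z$, one component at a time. Suppose we have formulas for all classes in a set $D$ that is *closed*, meaning that $cq\in D$ implies $q\in D$. Initially $D=\emptyset$. Choose a new component $C$ such that $C\cup D$ is closed. Let $\delta$ define $D$, and put $\delta'=\bigcirc^{\ell+1}\delta$.

For each $q\in Z$, the condition "$\delta'$ holds and the current class is $q$" has a formula $\eta_q$. It reads $\ell+1$ letters and tests the class that follows them. Let $\kappa$ say that $\delta'$ fails and the next $\ell+1$ letters form a $C$-word. We claim that
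$$\iota=(\Diamond\delta\lor\tau_C)\land\Box\Big(\kappa\lor\bigvee_{q\in C\cup D}\eta_q\Big)$$
holds at $i$ iff $q_i\in C\cup D$.

The "if" direction follows from closure. Conversely, the first conjunct puts all sufficiently late classes in $C\cup D$. Suppose $q_i\notin C\cup D$, and take the last $j\ge i$ with $q_j\notin C\cup D$. Then $\kappa$ holds at $j$, so $q_{j+1},\dots,q_{j+\ell+1}\in C$. By (L2), $q_j\in C$, a contradiction.

A class $q\in C$ is now defined as follows: either $\eta_q$ holds, or $\iota\land\neg\delta'$ holds and the next $\ell$ letters form a $C$-word $u$ with $[u]=q$. Finally, $L$ is a union of classes. ∎

### A.2 Proof of Theorem 12

*Part 1.* We first express that two children satisfy $\theta$. With $a,c,c'$ ranging over labels, put
$$\begin{aligned}
\mathrm{stay}_a&=\bigvee_{c\doteq c'\text{ or }a\lessdot c'}(c\land\langle u\rangle c'),\\
\mathrm{next}_a\theta&=\bigvee_{c\gtrdot c'\text{ and not }a\gtrdot c'}\big(c\land\langle u\rangle(c'\land\theta)\big),\\
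\mathrm{two}\,\theta&=\bigvee_{a\lessdot c}\Big(a\land\langle d\rangle\big(c\land\theta\land(\mathrm{stay}_a\ \mathcal U^u\ \mathrm{next}_a\theta)\big)\Big).
\end{aligned}$$
Suppose $k$ sits directly above $i$ on the stack, and $i$ has label $a$. At $k$, the formula $\mathrm{stay}_a$ says that $\mathrm{up}(k)$ also sits directly above $i$. The formula $\mathrm{next}_a\theta$ says that $\mathrm{up}(k)$ is a child of $i$ satisfying $\theta$. The upward path from a child of $i$ reaches every later child through positions directly above $i$. So $\mathrm{two}\,\theta$ has the intended meaning.

Put $\mathrm{Sub}\,\theta=\top\,\mathcal U^d\theta$, $\rho_0=\top$ and $\rho_{k+1}=\mathrm{Sub}\,\mathrm{two}\,\rho_k$. Then $\rho_k$ says $\mathrm{str}\ge k$.

It suffices to translate $\varphi\,\mathcal U\,\psi$, where the operands are already translated. Call a position *marked* if it satisfies $\mu=\neg\varphi\lor\psi$. The until holds iff a first marked position exists, from the current position onward, and satisfies $\psi$. Put
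$$\mathrm{Seek}\,\theta=(\neg\mathrm{Sub}\,\mu)\ \mathcal U^u\ (\mathrm{Sub}\,\mu\land\theta),\qquad\mathrm{First}\,\theta=\neg\mu\land\bigcirc\mathrm{Seek}\,\theta.$$
At a position with a marked descendant, $\mathrm{First}\,\theta$ says that the position is unmarked and that its first child with a marked descendant satisfies $\theta$. Define $\xi_{-1}=\bot$ and
$$\xi_k=(\neg\rho_k\land\xi_{k-1})\ \lor\ \Big((\rho_k\land\mathrm{First}\,\rho_k)\ \mathcal U^d\ \big(\rho_k\land(\psi\lor\mathrm{First}(\neg\rho_k\land\xi_{k-1}))\big)\Big).$$

We claim that if $\mathrm{str}(i)\le k$ and $i$ has a marked descendant, then $\xi_k$ holds at $i$ iff the first such descendant satisfies $\psi$. If $\mathrm{str}(i)<k$, this is the induction hypothesis.

Otherwise, consider the path from $i$ to that descendant, and let $j$ be its last position satisfying $\rho_k$. No descendant of $i$ has two children satisfying $\rho_k$, so any witness for the until in $\xi_k$ follows this path. Before $j$, the left operand holds and the right one fails. At $j$, the left operand fails. The right operand at $j$ equals $\psi$ if $j$ is marked, and otherwise equals $\xi_{k-1}$ at the next position of the path. This proves the claim.

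By (F3), $\varphi\,\mathcal U\,\psi$ is equivalent to $\mathrm{Seek}\,\xi_s$ on words of Strahler number at most $s$. For atomic operands, this formula nests $\mathcal U^d$ to depth at most $s+2$.

*Part 2.* Let $\theta_0$ nest $\mathcal U^d$ to depth $d$, and use the valuations of Example 9. In Lemma 8, downward untils at the same nesting level can share their two applications of Lemma 7. Consecutive applications of $\langle O,\bullet\rangle$ form a single comb. The twins are therefore built in $O(d+1)$ rounds, each forming combs from blocks of earlier rounds.

Let $c=|\alpha\beta\gamma|$, and suppose the blocks in a comb have Strahler number at most $k$. By Lemma 2, each subtree hanging off the path from $r_1$ to $r_{N+1}$ lies in a single frame or in $H$. So all but $c$ of its positions lie in one constituent block.

If such a subtree had Strahler number at least $k+c+1$, it would contain $2^c>c$ disjoint subtrees of Strahler number at least $k+1$. One of them would lie within that block, which is impossible. The comb thus has Strahler number at most $k+c+1$.

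Appending $b^\omega$ adds at most 1. Hence $\theta_0$ disagrees with $p\,\mathcal U\,q$ on $Ab^\omega$ or on $Bb^\omega$, and both words have Strahler number $O(d+1)$.

*Part 3.* An *arc* is a pair $(i,j)$ with $j=\mathrm{up}(i)>i+1$. Every arc has *order* 0. An arc $(i,j)$ has order $k+1$ if there are arcs $(i_1,j_1)$ and $(i_2,j_2)$ of order $k$ with $i<i_1<j_1<i_2<j_2<j$.

We claim that if $\mathrm{str}(v)\ge3k+2$, then some arc of order $k$ has both endpoints among the descendants of $v$. Some descendant of $v$ has children $v_1<v_2$ with $\mathrm{str}(v_1)\ge3k+1$. Some descendant $i$ of $v_1$ has children $v_3<v_4$ with $\mathrm{str}(v_3)\ge3k$. Then $v_4\le\mathrm{up}(i)\le v_2$, so $(i,\mathrm{up}(i))$ is an arc with both endpoints below $v$. If $k\ge1$, there are two disjoint subtrees below $v_3$ of Strahler number at least $3(k-1)+2$. By induction they supply the two inner arcs.

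Color each arc by the labels of its endpoints. An arc of order $|\Lambda|^2$ gives a complete binary tree of arcs, of height $|\Lambda|^2$, with at most $|\Lambda|^2$ colors. In such a tree, some node has its own color in both of its subtrees. Indeed, if the root does not, we pass to a subtree with one color fewer, and this cannot continue down to a leaf.

These three arcs delimit the three blocks of Definition 3. So a word of Strahler number at least $3|\Lambda|^2+2$ makes $M$ branching. ∎
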